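# Group Invariant Spectral Embedding under Noise: From the Minimum Kernel to the Integral Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group invariant spectral embedding compares two data points either at their best alignment (the minimum kernel) or by averaging over all alignments (the integral kernel). For clean data on a manifold $\mathcal M$ with symmetry group $G$, the two graph Laplacians converge to $\Delta-c\langle\nabla\log\delta,\nabla\,\cdot\,\rangle$ on $\mathcal M/G$, where $\delta$ is the orbit volume and $c$ equals $2$ and $1$, respectively. We determine these limits under strong high-dimensional Gaussian noise, in a model that covers rotations of images and volumes. The integral kernel keeps $c=1$. The minimum kernel has $c=2-\min(\tau,1)$ for an explicit noise level $\tau$, so the two methods merge at $\tau=1$. We find the sharp sample-size exponent for pointwise convergence, prove convergence of eigenvalues and eigenvectors, and identify the one diffusion maps normalization that is unaffected by noise. The same mechanism deforms the connection Laplacian built from the estimated alignments into the Laplace–Beltrami operator of $\mathcal M$.

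## 1 Introduction

Spectral embedding represents data by the eigenvectors of a graph Laplacian. When the data carry a nuisance symmetry, such as the in-plane rotations of cryo-electron microscopy (cryo-EM) images, the graph should be built from an invariant kernel. Vigder, Hoyos, Thong, Andén, Kileel and Moscovich [1] showed that the choice of kernel matters even with infinite data. Minimizing over the group and integrating over it give different operators on the quotient: both have a drift toward large orbits, but the drift of the minimum kernel is twice as strong.

That theory concerns clean data, while two of the experiments in [1] use noisy data as well. Existing robustness theorems give conditions under which noise has no effect. They do not say what replaces the clean limit when it fails. We ask: *does the factor of two between the kernels survive noise?*

It does not, for the following heuristic reason. The minimum kernel also aligns the noise. A small orbit has many nearly optimal alignments, so it offers more opportunities for a lucky match between two noise vectors. Its affinities are inflated, which cancels part of the drift toward large orbits. We compute this cancellation exactly.

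### 1.1 Our Contributions

Let $G$ be a compact Lie group of dimension $p$ acting on $\mathbb R^D$ with frequencies up to $\Lambda$. We observe $n$ points of $\mathcal M$ with white noise of variance $\sigma^2$ and use a kernel of bandwidth $\varepsilon$. As $\Lambda\to\infty$, two parameters govern the graph Laplacian:

$$
\tau=\lim\frac{\sigma^2}{\varepsilon}\sqrt{\frac{2D}{p\log\Lambda}},\qquad \nu=\lim\frac{\log n}{p\log\Lambda}.\tag{1}
$$

For $\tau>0$ the signal-to-noise ratio tends to zero, at the rate $(D\log\Lambda)^{-1/2}$.

Our main result (Theorem 3.4) identifies the small-bandwidth limit for the minimum kernel as

$$
\Delta_{\mathcal M/G}-\bigl(2-\min(\tau,1)\bigr)\langle\nabla\log\delta,\nabla\,\cdot\,\rangle .
$$

For the integral kernel the coefficient is $1$ at every noise level. Both statements hold when $\nu>\tau^2/2+(\tau^2-1)_+$. Under the reverse inequality, neither Laplacian has a deterministic pointwise limit.

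Theorem 3.6 extends the convergence to eigenvalues and eigenvectors, and Corollary 3.7 shows that normalizing by square roots of degrees removes the dependence on $\tau$. Theorem 3.8 treats the estimated alignments. They produce the Laplacian of a metric on $\mathcal M$ in which the orbits are stretched by $\min(\tau,1)^{-1/2}$. This effect is present even when $\delta$ is constant.

### 1.2 Related Work

**Symmetry-aware spectral methods.** Optimal alignments underlie vector diffusion maps [2]. Integration over the group underlies the steerable and $G$-invariant graph Laplacians [3, 4]. The two drift coefficients were found in [1]. Gao [5] obtains combinations of horizontal and vertical Laplacians by choosing two bandwidths. In our setting the noise supplies the second bandwidth.

**Graph Laplacians under noise.** The closest work is that of El Karoui and Wu [6], who also proposed removing the diagonal weights. For a finite set $\mathcal T$ of rotations, they show that white noise only shifts the squared aligned distances by a constant, provided that $\sigma^2\sqrt{D\log(n^2|\mathcal T|)}\to0$. With $n$ and $|\mathcal T|$ polynomial in $\Lambda$, this requires the first ratio in (1) to be $o(1/\log\Lambda)$. We allow that ratio any finite limit. Robustness of the steerable Laplacian is studied in [3, Section 4], and normalization is used against heteroskedastic noise in [7].

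**Extremes and random energies.** It is classical that Gumbel perturbations turn a maximum into a soft maximum; see [8]. Extremes of Gaussian sequences with a trend are treated in [9, Chapter 6]. Balanov, Huleihel and Bendory [10] use Gumbel asymptotics to analyze the alignment of pure noise to a template. We need a version for exponential moments on a general compact group, including the range in which the Gumbel moment is infinite (Lemma 4.2). Our sample-size threshold is a freezing transition of the kind found in Derrida's random energy model [11].

## 2 Background on Group Invariant Spectral Embedding

Let $G$ be a compact connected Lie group of dimension $p\ge1$, with Haar probability measure $\eta$, acting orthogonally on $\mathbb R^{D_0}$. Let $\mathcal M\subset\mathbb R^{D_0}$ be a closed connected smooth invariant submanifold on which the action is free. The Riemannian quotient $\mathcal N=\mathcal M/G$ has dimension $q\ge1$. We identify functions on $\mathcal N$ with invariant functions on $\mathcal M$.

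Write $\delta(x)$ for the volume of the orbit of $x$. The uniform probability measure $\mu$ on $\mathcal M$ projects to a multiple of $\delta\,dV_{\mathcal N}$ [1, Lemma 4.1]. With the convention $\Delta=-\operatorname{div}\nabla$, put

$$
\mathcal D_c=\Delta_{\mathcal N}-c\,\langle\nabla\log\delta,\nabla\,\cdot\,\rangle .
$$

This operator is self-adjoint in $L^2(\delta^c\,dV_{\mathcal N})$.

Let $K(x,y)=\exp(-\|x-y\|^2/\varepsilon)$. Throughout, $\|\cdot\|_s$ is the $L^s(\eta)$ norm in the variable $g\in G$. The minimum and integral kernels are

$$
K_{\min}(x,y)=\|K(x,gy)\|_\infty,\qquad K_{\rm int}(x,y)=\|K(x,gy)\|_1 .
$$

A weight matrix $W$ with degrees $d_i=\sum_jW_{ij}$ defines $P_{ij}=W_{ij}/d_i$ and the graph Laplacian $L_{RW}=I-P$.

**Theorem 2.1** ([1, Theorem 3.7]). *Let $x_1,\dots,x_n$ be independent with law $\mu$, and let $f$ be smooth and invariant. For small $\varepsilon$, as $n\to\infty$,*

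$$
\tfrac4\varepsilon(L_{RW}f)(x_i)=\mathcal D_cf(x_i)+O(\varepsilon)+O_P\bigl(n^{-1/2}\varepsilon^{-1/2-q/4}\bigr),
$$

*with $c=2$ for the minimum kernel and $c=1$ for the integral kernel.*

## 3 Model and Main Results

### 3.1 The Noise Model

Fix a bi-invariant metric on $G$, and let $|g|$ be the distance from $g$ to the identity.

**Definition 3.1.** A **high-resolution family** is a sequence of orthogonal representations $\mathbb R^D$ of $G$, indexed by $\Lambda\to\infty$, that contain $\mathbb R^{D_0}$ as a subrepresentation and satisfy the following for fixed $C,\kappa>0$.

- **(A1)** Every unit vector of the Lie algebra acts with operator norm at most $\Lambda$.
- **(A2)** The character satisfies $|\operatorname{tr}g|\le CD(\Lambda|g|)^{-\kappa}$.

**Example 3.2** (Images and volumes). Let $\mathrm{SO}(2)$ act on the span of the Fourier–Bessel functions on the disk with Dirichlet eigenvalue at most $\Lambda^2$. The multiplicity $m_k$ of the angular frequency $k$ is nonincreasing in $|k|$ and vanishes for $|k|>\Lambda$. Summation by parts gives $|\sum_km_ke^{ik\theta}|\le\pi m_0/|\theta|$ for $|\theta|\le\pi$. Since $m_0=O(\Lambda)$ and $D\asymp\Lambda^2$, both conditions hold with $\kappa=1$.

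The same is true for $\mathrm{SO}(3)$ acting on volumes in the ball. There $D\asymp\Lambda^3$, and each of the $O(\Lambda^2)$ irreducible summands has character bounded by $\pi/|g|$.

Fix a high-resolution family. We observe

$$
\tilde x_i=x_i+\sigma z_i,\qquad x_i\sim\mu,\quad z_i\sim N(0,I_D),\quad i=1,\dots,n,
$$

with all variables independent and $\sigma>0$. We assume that the limits (1) exist, with $0\le\tau<\infty$ and $0<\nu<\infty$. The weights are

$$
W_{ij}=\|K(\tilde x_i,g\tilde x_j)\|_s\quad(i\ne j),\qquad W_{ii}=0,
$$

where $s=\infty$ for the minimum kernel and $s=1$ for the integral kernel. The Laplacian acts on a function $f$ through the vector $(f(x_j))_j$.

We first let $\Lambda\to\infty$ at fixed $\varepsilon$, and the symbols $o(1)$ and $o_P(1)$ refer to this limit. We then let $\varepsilon\to0$ at fixed $\tau$.

### 3.2 Convergence of the Graph Laplacian under Noise

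**Definition 3.3.** For $t\in[0,1]$, the **power mean kernel** is $K_t(x,y)=\|K(x,gy)\|_{1/t}$. Thus $K_0=K_{\min}$ and $K_1=K_{\rm int}$. Its averaging operator is

$$
\mathcal P_tf(x)=\frac{\int K_t(x,y)f(y)\,d\mu(y)}{\int K_t(x,y)\,d\mu(y)} .
$$

From now on,

$$
t=\min(\tau,1)\ \text{ for the minimum kernel},\qquad t=1\ \text{ for the integral kernel}.
$$

**Theorem 3.4** (Main result). *Let $f$ be smooth and invariant, fix $i$, and put $\nu_*=\tau^2/2+(\tau^2-1)_+$. The following hold for both kernels.*

1. *If $\nu>\nu_*$, then $(Pf)(x_i)=\mathcal P_tf(x_i)+o_P(1)$ for every $\varepsilon>0$. For small $\varepsilon$,*
$$
\tfrac4\varepsilon(L_{RW}f)(x_i)=\mathcal D_{2-t}f(x_i)+O(\varepsilon)+o_P(1),
$$
*where the constant in $O(\varepsilon)$ depends only on $\mathcal M$, $G$, $f$ and $t$.*

2. *If $\nu<\nu_*$ and $f$ is not constant, then for every $\varepsilon>0$,*
$$
\liminf_{\Lambda\to\infty}\ \mathbb E\operatorname{Var}\bigl((L_{RW}f)(x_i)\mid x_i\bigr)>0 .
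$$

Theorem 3.4 is proved in Section 4.

**Remark 3.5.** For images with $\tau\le1$, the first part needs only $n\ge\Lambda^{\nu}$ for some $\nu>1/2$. The sample may therefore be far smaller than the ambient dimension $D\asymp\Lambda^2$.

### 3.3 Spectral Convergence and Normalization

For $\alpha\in[0,1]$, let $L^{(\alpha)}_{RW}$ be the Laplacian of the weights $W_{ij}/(d_id_j)^\alpha$, as in diffusion maps [12]. Let $\varpi$ be the stationary distribution of its random walk. The case $\alpha=0$ is the method of [1].

**Theorem 3.6.** *Suppose that $\nu>9\tau^2$, and put*

$$
c=1+(1-2\alpha)(1-t).\tag{2}
$$

*Fix $k$. Let $\lambda_k$ and $\hat\lambda_k$ be the $k$-th smallest eigenvalues of $\mathcal D_c$ and $\frac4\varepsilon L^{(\alpha)}_{RW}$, counted with multiplicity. Let $\hat\varphi_k$ be an eigenvector for $\hat\lambda_k$ of norm one in $L^2(\varpi)$. Then for every $\theta>0$,*

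$$
\lim_{\varepsilon\to0}\limsup_{\Lambda\to\infty}\ \mathbb P\Bigl(|\hat\lambda_k-\lambda_k|+\inf_{\varphi\in\ker(\mathcal D_c-\lambda_k)}\|\hat\varphi_k-\varphi\|_{L^2(\varpi)}>\theta\Bigr)=0 .
$$

**Corollary 3.7.** *For $\alpha=1/2$, the limit is $\mathcal D_1$ for both kernels and all $\tau$. If $\alpha\ne1/2$ and $\delta$ is not constant, then distinct values $\tau\in[0,1]$ give distinct limiting spectra for the minimum kernel.*

*Proof.* The first claim follows from (2). For the second, conjugation by $\delta^{c/2}$ turns $\mathcal D_c$ into $\Delta_{\mathcal N}+V$, where $\int V=\frac{c^2}4\int|\nabla\log\delta|^2$. The second heat trace coefficient is a fixed multiple of $\int(\mathrm{Scal}/6-V)$. Hence the spectrum determines $c\ge0$, and $c$ determines $t$. ∎

### 3.4 The Estimated Alignments

Use the minimum kernel, and let $g_{ij}$ be a measurable choice of minimizer of $\|\tilde x_i-g\tilde x_j\|$. For a function $f$ on $\mathcal M$, not necessarily invariant, define

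$$
(L_{\rm al}f)(x_i)=f(x_i)-\sum_jP_{ij}\,f(g_{ij}x_j).
$$

On vector-valued functions that transform under a representation of $G$, this is the graph connection Laplacian of [2, 6].

Split the metric of $\mathcal M$ as $\mathsf g_H+\mathsf g_V$, into parts orthogonal and tangent to the orbits. Let $\Delta^{(t)}$ be the Laplace–Beltrami operator of $\mathsf g_H+t^{-1}\mathsf g_V$.

**Theorem 3.8.** *Suppose that $\tau>0$ and $\nu>\nu_*$. For every smooth $f$ on $\mathcal M$, fixed $i$ and small $\varepsilon$,*

$$
\tfrac4\varepsilon(L_{\rm al}f)(x_i)=\Delta^{(t)}f(x_i)-(1-t)\langle\nabla\log\delta,\nabla f\rangle(x_i)+O(\varepsilon)+o_P(1).
$$

For $\tau\ge1$ the limit is $\Delta_{\mathcal M}$. One noisy alignment per pair then yields the operator that [3, 4] obtain by integrating over the whole group. Theorems 3.6 and 3.8 are proved in Section 5.

**Example 3.9.** Let $\mathrm{SO}(2)$ act on $\mathcal M=\mathrm{SO}(3)\subset\mathbb R^{3\times3}$ by right multiplication, as in [1]. All orbits have length $2\pi\sqrt2$, so the drift vanishes. A Wigner function of degree $l$ and frequency $k$ along the orbits has $\Delta^{(t)}$-eigenvalue

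$$
\tfrac12\bigl(l(l+1)-(1-t)k^2\bigr).
$$

As $\tau$ goes from $0$ to $1$, this moves linearly from the eigenvalue of the connection Laplacian to that of $\Delta_{\mathcal M}$.

## 4 Proof of Theorem 3.4

Put

$$
R=\Lambda^p,\qquad \ell=\sqrt{2\log R},\qquad \beta=2\sigma^2\sqrt D/\varepsilon .
$$

Then $\beta/\ell\to\tau$ and $n=R^{\nu+o(1)}$. Constants $C$ are independent of $\Lambda$. Outside Appendix C they may depend on $\varepsilon$. A quantity is *negligible* if it is $O(R^{-k})$ for every $k$. The letter $\mathcal H$ denotes an arbitrary fixed compact set of strictly positive functions in $C(G)$.

### 4.1 Preliminary Lemmas

Character orthogonality and (A2) give

$$
1\le\int(\operatorname{tr}g)^2d\eta\le CD^2(\Lambda^{-p/2}+\Lambda^{-\kappa}).
$$

Hence $D$ grows at least as a positive power of $\Lambda$.

Call a function on $G$ *band-limited* if it is an affine function of the matrix entries of $g$. By (A1), its restriction to a unit-speed geodesic is a trigonometric sum with frequencies in $[-\Lambda,\Lambda]$. Bernstein's inequality gives

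$$
\operatorname{Lip}(X)\le\Lambda\|X\|_\infty .\tag{3}
$$

So $\|X\|_\infty$ is at most twice the maximum of $|X|$ on a fixed net of $CR$ points. If $X$ is a centered band-limited Gaussian field with variance at most $v$, it follows that

$$
\mathbb P(\|X\|_\infty>u)\le CR\,e^{-u^2/(8v)}.\tag{4}
$$

Now take $m\le R^C$ such fields and a ball $B$ of radius $r\ge1/\Lambda$. Using (3), (4) and a net of mesh $1/(\Lambda\ell)$, we obtain

$$
\mathbb E\max_{j\le m,\ g\in B}X_j(g)\le\sqrt{2v\log\bigl(Cm(r\Lambda\ell)^p\bigr)}+C\sqrt v .\tag{5}
$$

The first lemma separates the lengths of the noise vectors from their directions.

**Lemma 4.1.** *There are independent standard Gaussians $Z_i\in\mathbb R$ and $\zeta_i\in\mathbb R^D$, and events of probability tending to one, all jointly independent of $(x_i)$, with the following property. On these events, uniformly in $i\ne j$ and $g$,*

$$
K(\tilde x_i,g\tilde x_j)=(1+o(1))\,c_\Lambda\,w_iw_j\,K(x_i,gx_j)\,e^{X_{ij}(g)} .
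$$

*Here $c_\Lambda>0$ is deterministic, and*

$$
w_i=e^{\beta Z_i/\sqrt2-\beta^2/4},\qquad X_{ij}(g)=\beta D^{-1/2}\langle\zeta_i,g\zeta_j\rangle .
$$

*Proof.* Let $Y_i=(D-\|z_i\|^2)/\sqrt{2D}$. Expanding the square gives

$$
\log\frac{K(\tilde x_i,g\tilde x_j)}{K(x_i,gx_j)}=-\beta\sqrt D+\frac{\beta(Y_i+Y_j)}{\sqrt2}+\frac{\beta\langle z_i,gz_j\rangle}{\sqrt D}-\frac{2\sigma}\varepsilon\langle x_i-gx_j,z_i-gz_j\rangle .
$$

Each bound below holds for all indices simultaneously, with probability tending to one.

The last term involves only the projections of the noise onto $\mathbb R^{D_0}$, which have norm $O(\ell)$. It is therefore $O(\sigma\ell)=o(1)$.

We have $\|z_i\|=\sqrt D+O(\ell)$, so $Y_i=O(\ell)$. Let $Z_i$ be the Gaussian quantile transform of $Y_i$. The Komlós–Major–Tusnády quantile inequality [13] gives $|Y_i-Z_i|\le C(1+Y_i^2)/\sqrt D$ whenever $|Y_i|\le\sqrt D/C$. Hence $\beta(Y_i-Z_i)=o(1)$.

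Finally, put $\zeta_i=r_iz_i/\|z_i\|$, where $r_i$ is an independent copy of $\|z_i\|$. This is a standard Gaussian vector independent of $Z_i$. The third term equals $(1+O(\ell/\sqrt D))X_{ij}(g)$. By (4), applied conditionally on $\zeta_i$, we have $\|X_{ij}\|_\infty\le\ell^3$. So the third term is $X_{ij}(g)+o(1)$. ∎

The weights satisfy $\mathbb Ew_i=1$ and $\mathbb Ew_i^k=R^{k(k-1)\tau^2/2+o(1)}$.

We compare $X_{ij}$ with $\beta F$, where $F(g)=D^{-1/2}\operatorname{tr}(\Xi^\top g)$ and $\Xi$ is a matrix of independent standard Gaussians. The field $F$ has covariance $\operatorname{tr}(g^{-1}g')/D$, so its law is translation invariant. Put $\gamma_s=\mathbb E\|e^{\beta F}\|_s$. The next lemma, proved in Appendix A, is the source of the power mean.

**Lemma 4.2** (Noisy maxima). *If $\beta>0$ and $\beta/\ell\to\tau\in[0,\infty)$, then uniformly in $h\in\mathcal H$,*

$$
\mathbb E\|he^{\beta F}\|_\infty=\bigl(\|h\|_{1/\min(\tau,1)}+o(1)\bigr)\gamma_\infty,\qquad \gamma_\infty=R^{2\tau+(\tau-1)_+^2+o(1)} .
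$$

Call a vector $\zeta$ *good* if $\sup_g|\langle\zeta,g\zeta\rangle-\operatorname{tr}g|\le D^{3/4}$. Call a pair of good vectors $\zeta,\zeta'$ *good* if also $\sup_g|\langle\zeta,g\zeta'\rangle|\le D^{3/4}$. Both functions of $g$ are band-limited. By the Hanson–Wright inequality on a net, independent standard Gaussians fail these conditions with probability at most $CRe^{-\sqrt D/C}$, which is negligible.

**Lemma 4.3** (Conditional moments). *Put $A_{ij}(h)=\|he^{X_{ij}}\|_s/\gamma_s$, and let $\mathbb E_2$ denote expectation over $\zeta_2$. The following hold uniformly over good $\zeta_1$ and $h,h'\in\mathcal H$.*

1. $\mathbb E_2A_{12}(h)=\|h\|_{1/t}+o(1)$.
2. *If $(\zeta_1,\zeta_3)$ is good, then $\mathbb E_2[A_{12}(h)A_{32}(h')]=\|h\|_{1/t}\|h'\|_{1/t}+o(1)$.*
3. *For fixed $k\ge1$, $\ \mathbb E_2A_{12}(h)^k\le R^{k(k-1)\tau^2+o(1)}$.*
4. *For fixed $k>1$ sufficiently close to $1$, $\ \mathbb E_2A_{12}(h)^k\le R^{(k-1)(k\tau^2-1)_++o(1)}$.*

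This is proved in Appendix B. The last lemma is deterministic and is proved in Appendix C. Put $\mathsf d(x)=\int K_t(x,y)\,d\mu(y)$. Define $\mathcal P_{t,\alpha}$ like $\mathcal P_t$, using the kernel $K_t(x,y)(\mathsf d(x)\mathsf d(y))^{-\alpha}$. For $t>0$, define $\mathcal Q_t$ in the same way, using the kernel $K^{1/t}K_t^{1-1/t}$.

**Lemma 4.4** (Small bandwidth). *Let $c$ be given by (2). As $\varepsilon\to0$:*

1. *For smooth invariant $f$, $\ \frac4\varepsilon(I-\mathcal P_{t,\alpha})f=\mathcal D_cf+O(\varepsilon)$ uniformly.*
2. *The $k$-th eigenvalue of $\frac4\varepsilon(I-\mathcal P_{t,\alpha})$ tends to $\lambda_k$. The $L^2$ distance from its normalized eigenfunctions to $\ker(\mathcal D_c-\lambda_k)$ tends to zero.*
3. *For $t>0$ and smooth $f$ on $\mathcal M$, $\ \frac4\varepsilon(I-\mathcal Q_t)f=\Delta^{(t)}f-(1-t)\langle\nabla\log\delta,\nabla f\rangle+O(\varepsilon)$ uniformly.*

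### 4.2 Above the Threshold

We may take $i=1$. For a continuous function $\varphi>0$ on $\mathcal M$, define

$$
S(\varphi)=\sum_{j\ne1}\|K(\tilde x_1,g\tilde x_j)\varphi(gx_j)\|_s,\qquad I(\varphi)=\int\|K(x_1,gy)\varphi(gy)\|_{1/t}\,d\mu(y).
$$

The functions $h_j(g)=K(x_1,gx_j)\varphi(gx_j)$ lie in a fixed compact set $\mathcal H$. By Lemma 4.1,

$$
S(\varphi)=(1+o_P(1))\,c_\Lambda\gamma_sw_1\sum_{j\ne1}w_jA_{1j}(h_j).
$$

Condition on $x_1$ and on a good $\zeta_1$. The summands are then independent and identically distributed, with mean $I(\varphi)+o(1)$ by Lemma 4.3(1).

The von Bahr–Esseen inequality [14] states that $\mathbb E|\sum Y_j|^k\le2\sum\mathbb E|Y_j|^k$ for independent centered variables and $1\le k\le2$. With Lemma 4.3(4), it bounds the $k$-th absolute central moment of the average of the summands by

$$
R^{(k-1)\left(-\nu+k\tau^2/2+(k\tau^2-1)_+\right)+o(1)} .
$$

Since $\nu>\nu_*$, this tends to zero for $k>1$ close enough to $1$. Therefore

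$$
S(\varphi)/S(1)=I(\varphi)/I(1)+o_P(1).\tag{6}
$$

For invariant $\varphi$, the two ratios are $(P\varphi)(x_1)$ and $\mathcal P_t\varphi(x_1)$. Take $\varphi$ to be $f$ plus a large constant. Part 1 now follows from Lemma 4.4(1) with $\alpha=0$.

### 4.3 Below the Threshold

Now $\tau>0$, and either $\nu<\tau^2/2$ or $\nu<3\tau^2/2-1$. We show that a single neighbor carries a fixed fraction of the row. The tool is the integration by parts identity for overlaps from spin glass theory [15].

**Step 1.** Condition on a good $\zeta_1$. The fields $H_j=\beta Z_j/\sqrt2+X_{1j}$, $j\ne1$, are independent, identically distributed and Gaussian. Their variance is a constant $v=(\frac32+o(1))\beta^2$. Put

$$
Q_j=\frac{\|e^{H_j}\|_s}{\sum_{k\ne1}\|e^{H_k}\|_s},\qquad \Omega=\mathbb E\sum_jQ_j^2 .
$$

Integration by parts in $Z_j$ gives

$$
\frac\beta{\sqrt2}(1-\Omega)=\mathbb E\sum_jQ_jZ_j\le\mathbb E\max_jZ_j\le(\sqrt\nu+o(1))\ell .\tag{7}
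$$

For a second bound, temporarily allow any finite $s\ge1$. Let $\eta_j$ be the probability measure proportional to $e^{sH_j}\eta$. Let $v_j\in[0,v]$ be the integral of the covariance function of $H_j$ against $\eta_j\otimes\eta_j$. Integration by parts in the whole field gives

$$
\mathbb E\sum_jQ_j\int H_j\,d\eta_j=\mathbb E\sum_j\bigl[sQ_j(v-v_j)+Q_j(1-Q_j)v_j\bigr]\ge v(1-\Omega).
$$

The left side is at most $\mathbb E\max_{j,g}H_j(g)$. So (5) yields

$$
v(1-\Omega)\le\sqrt v\,(\sqrt{\nu+1}+o(1))\ell .\tag{8}
$$

The right side does not depend on $s$, so (8) extends to $s=\infty$ by dominated convergence. Combining (7) and (8),

$$
1-\Omega\le\tau^{-1}\min\Bigl(\sqrt{2\nu},\sqrt{2(\nu+1)/3}\Bigr)+o(1).
$$

Thus $\liminf\Omega>0$.

**Step 2.** Let $j_*$ be an index that maximizes $Q_j$. It is independent of the clean points. By Step 1, $Q_{j_*}\ge1/C$ with probability at least $1/C$. The kernel $K$ is bounded above and below on $\mathcal M\times\mathcal M$. By Lemma 4.1, there is therefore a constant $a>0$ such that, with probability at least $a$ over the noise, $P_{1j_*}\ge a$ for all positions of the clean points.

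On this event, condition on everything except $x_{j_*}$. We have

$$
(Pf)(x_1)=P_{1j_*}f(x_{j_*})+(1-P_{1j_*})f_0,
$$

where $f_0\in[\min f,\max f]$ does not depend on $x_{j_*}$. Put $\theta=a(\max f-\min f)/4$.

If $f(x_{j_*})\ge\max f-\theta$, then $(Pf)(x_1)\ge f_0+a(\max f-f_0)-\theta$. If $f(x_{j_*})\le\min f+\theta$, then $(Pf)(x_1)\le f_0-a(f_0-\min f)+\theta$. These two bounds differ by $2\theta$, and each case has a fixed positive probability. The conditional variance is thus bounded below, and the law of total variance proves part 2. ∎

## 5 Proofs of Theorems 3.6 and 3.8

### 5.1 Spectral Convergence

Write $A_{ij}=A_{ij}(K(x_i,\cdot\,x_j))$, which is symmetric in $i$ and $j$. Put $\omega_i=w_i^{1-\alpha}/\mathbb Ew_i^{1-\alpha}$. These weights have mean one and satisfy $\mathbb E\omega_i^k\le R^{k(k-1)\tau^2/2+o(1)}$ for $k\ge1$.

**Step 1: Degrees.** For every continuous $\varphi$,

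$$
\max_i\Bigl|\frac1n\sum_{j\ne i}\omega_jA_{ij}\varphi(x_j)-\int K_t(x_i,y)\varphi(y)\,d\mu(y)\Bigr|=o_P(1).\tag{9}
$$

To see this, condition on $x_i$ and a good $\zeta_i$. Lemma 4.3(1) identifies the mean. By Lemma 4.3(3), the fourth central moment is at most $R^{o(1)}(n^{-2}R^{6\tau^2}+n^{-3}R^{18\tau^2})$. This is $o(1/n)$ because $\nu>9\tau^2$, and a union bound gives (9).

The case $\alpha=0$ of (9) shows that $d_i=(1+o_P(1))\,nc_\Lambda\gamma_sw_i\mathsf d(x_i)$, uniformly in $i$. Define

$$
\mathsf e(x)=\int K_t(x,y)(\mathsf d(x)\mathsf d(y))^{-\alpha}d\mu(y),\qquad u=\mathsf d^{-\alpha}\mathsf e^{-1/2}.
$$

Conjugating $I-L^{(\alpha)}_{RW}$ by $\operatorname{diag}(\sqrt{\varpi_i})$ gives a symmetric matrix $\mathsf S$. A second application of (9) shows that, uniformly in $i\ne j$,

$$
\mathsf S_{ij}=(1+o_P(1))\frac{\sqrt{\omega_i\omega_j}}n\,u(x_i)u(x_j)A_{ij},\qquad \varpi_i=(1+o_P(1))\frac{\omega_i\,\mathsf e(x_i)}{n\int\mathsf e\,d\mu}.\tag{10}
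$$

Since $\mathbb E\omega_i^2=o(n)$, we have $\max_i\varpi_i=o_P(1)$. For the same reason, $\sum_i\varpi_i\varphi(x_i)\to\int\varphi\,d\varpi^\varepsilon$ in probability for continuous $\varphi$. Here $\varpi^\varepsilon\propto\mathsf e\,\mu$ is the stationary law of $\mathcal P_{t,\alpha}$.

**Step 2: Fluctuations.** Let $T_{ij}=A_{ij}-K_t(x_i,x_j)$ if $i\ne j$ and each of $\zeta_i,\zeta_j$ is good, and let $T_{ij}=0$ otherwise. Put $B_{ij}=\sqrt{\omega_i\omega_j}\,T_{ij}/n$ and

$$
N_{13}=\mathbb E[T_{12}T_{32}\mid x_1,\zeta_1,x_3,\zeta_3].
$$

If $(\zeta_1,\zeta_3)$ is good, then $N_{13}=o(1)$ by Lemma 4.3(1) and (2). The restriction to good $\zeta_2$ changes this by a negligible amount, by Hölder's inequality and Lemma 4.3(3). In all cases $|N_{13}|\le R^C$. Hence $\mathbb EN_{13}^2\to0$.

Sort the closed walks of length four by whether they have four, three or two distinct vertices. Using the independence of the $\omega_i$ from the $T_{ij}$, and Lemma 4.3(3), we get

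$$
\mathbb E\operatorname{tr}B^4\le\mathbb EN_{13}^2+n^{-1}R^{5\tau^2+o(1)}+n^{-2}R^{14\tau^2+o(1)}\longrightarrow0 .
$$

So $\|B\|_{\rm op}=o_P(1)$.

**Step 3: Eigenpairs.** Let $\mathsf k$ be the continuous symmetric kernel of $\mathcal P_{t,\alpha}$ with respect to $\varpi^\varepsilon$. Put $\mathsf S^0_{ij}=\sqrt{\varpi_i\varpi_j}\,\mathsf k(x_i,x_j)$. Multiplying the entries of a nonnegative matrix by uniform factors $1+o(1)$ changes it by $o(1)$ times its operator norm. So (10) and Step 2 give $\|\mathsf S-\mathsf S^0\|_{\rm op}=o_P(1)$.

Let $\theta_r$ be the nonzero eigenvalues of $\mathcal P_{t,\alpha}$, with continuous orthonormal eigenfunctions $\phi_r$. Put $\mathsf v_r=(\sqrt{\varpi_i}\,\phi_r(x_i))_i$. By the weak convergence in Step 1, any finitely many of these vectors are asymptotically orthonormal, and

$$
\Bigl\|\mathsf S^0-\sum_{r\le m}\theta_r\mathsf v_r\mathsf v_r^\top\Bigr\|_F^2\longrightarrow\sum_{r>m}\theta_r^2
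$$

in probability. The right side tends to zero as $m\to\infty$. By the Weyl and Davis–Kahan inequalities, the leading eigenvalues and eigenspaces of $\mathsf S$ converge to those of $\mathcal P_{t,\alpha}$ with positive eigenvalue. Lemma 4.4(2) completes the proof. ∎

### 5.2 Alignments

Put $\Sigma=\sum_jP_{1j}f(g_{1j}x_j)$ and $\Theta(\lambda)=S(e^{\lambda f})/S(1)$. Evaluating each maximum at $g_{1j}$ gives, for all real $\lambda$,

$$
\Theta(\lambda)\ge\sum_jP_{1j}e^{\lambda f(g_{1j}x_j)}\ge1+\lambda\Sigma .
$$

For $\lambda>0$, therefore,

$$
\frac{1-\Theta(-\lambda)}\lambda\le\Sigma\le\frac{\Theta(\lambda)-1}\lambda .
$$

Apply (6) and let $\lambda\downarrow0$. Then $\Sigma$ converges in probability to

$$
\frac{d}{d\lambda}\Big|_{\lambda=0}\frac{I(e^{\lambda f})}{I(1)}=\frac1{I(1)}\iint K_t(x_1,y)^{1-1/t}K(x_1,gy)^{1/t}f(gy)\,d\eta(g)\,d\mu(y).
$$

By the invariance of $\mu$ and $K_t$, this equals $\mathcal Q_tf(x_1)$. Now apply Lemma 4.4(3). ∎

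## 6 Conclusion

On noisy data the minimum kernel acts as a power mean over the group, with an exponent set by the noise. Its limiting operator moves linearly to that of the integral kernel and reaches it at $\tau=1$. When orbit volumes vary, embeddings of the same manifold at different noise levels therefore disagree systematically. Either the integral kernel or the normalization $\alpha=1/2$ avoids this.

Several questions remain. We take the two limits in succession and prove no rate in $\Lambda$. The pointwise threshold $\nu_*$ is sharp, but we do not claim that the spectral condition $\nu>9\tau^2$ is. The results describe kernels applied to raw observations, and they are not lower bounds for methods that denoise first. Finally, rotations of point clouds have bounded frequency and fall outside Definition 3.1.

## Appendix A. Proof of Lemma 4.2

We divide most of $G$ into congruent cells whose maxima are nearly independent. Gaussian convexity controls the tail of one cell maximum, and a random translation accounts for the gaps.

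### Step 1: Gaussian Comparison

The following is a multiplicative form of the smooth-maximum interpolation in [16].

**Lemma A.1.** *Let $U\subseteq G$ be a union of at most $R$ closed pieces at mutual distance greater than $\Lambda^{-2}$. Let $(X_1,X_2)$ and $(Y_1,Y_2)$ be centered jointly Gaussian pairs of fields on $U$. Suppose that on each piece, each field is the restriction of a centered band-limited Gaussian field of variance at most $C\ell^2$. Suppose also that the covariances of the two pairs, including cross-covariances, differ by at most $\ell^{-4}$. Then for $s\in\{1,\infty\}$, uniformly in $h_1,h_2\in\mathcal H$,*

$$
\mathbb E\prod_{a=1}^2\|h_ae^{X_a}\|_{L^s(U)}=(1+o(1))\,\mathbb E\prod_{a=1}^2\|h_ae^{Y_a}\|_{L^s(U)} .
$$

Here $L^\infty(U)$ denotes the maximum norm. Taking $X_2=Y_2=0$ gives the statement for a single field.

*Proof.* For $s=1$, use Fubini's theorem and the Gaussian moment generating function.

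For $s=\infty$, choose a $\Lambda^{-2}$-net $U'\subset U$ with at most $CR^2$ points. Put $r=\ell^3$ and

$$
\Psi(X)=\prod_{a=1}^2\Bigl(\sum_{g\in U'}h_a(g)^re^{rX_a(g)}\Bigr)^{1/r}.
$$

Let $M$ be the largest supremum norm of the band-limited fields involved. By (4), the event $M>\ell^3$ has negligible probability, and $\mathbb Ee^{4M}\le R^C$. Off this event, $\Psi(X)$ is $1+o(1)$ times the product of the maxima, by (3), the equicontinuity of $\mathcal H$, and $|U'|^{1/r}\to1$. The event itself contributes a negligible amount by Cauchy–Schwarz, while both expectations are bounded below by Jensen's inequality. It thus suffices to compare $\mathbb E\Psi(X)$ with $\mathbb E\Psi(Y)$.

The gradient of $\log\Psi$ has $\ell^1$ norm $2$, and its Hessian has entrywise $\ell^1$ norm at most $4r$. Take $X$ and $Y$ independent, and put $\psi(\theta)=\mathbb E\Psi(\sqrt\theta X+\sqrt{1-\theta}\,Y)$. Gaussian integration by parts gives $|\psi'|\le(2r+2)\ell^{-4}\psi$. Hence $\psi(1)/\psi(0)\to1$. ∎

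### Step 2: Congruent Cells

Put $\rho=e^\ell/\Lambda$, which tends to zero. Let $U_0=\exp([-\rho,\rho]^p)$, in an orthonormal basis of the Lie algebra. We claim that there are translates $g_1U_0,\dots,g_mU_0$, at mutual distance at least $\rho/\ell$, whose union $U$ satisfies $\eta(U)\to1$.

Fix a small $\theta>0$. Choose $r_0$ so small that the exponential map distorts distances and volumes by at most a factor $1+\theta$ on the ball of radius $2r_0$, and

$$
|\log(e^ve^w)-v-w|\le\frac{\theta|w|}{4\sqrt p}\qquad\text{for }|v|,|w|\le r_0 .
$$

By Vitali's theorem, finitely many disjoint closed balls of radius at most $r_0$ fill all but $\theta$ of the measure of $G$. In a ball with center $a$, take those cells $ae^vU_0$, with $v\in2(1+\theta)\rho\,\mathbb Z^p$, that it contains. For large $\Lambda$, the cells are at least $\theta\rho$ apart and have total measure at least $1-C\theta$. Letting $\theta\to0$ sufficiently slowly proves the claim.

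It follows that $m\asymp\rho^{-p}=Re^{-p\ell}$, and that the points $g_k$ equidistribute in $G$. By (A2), covariances of $\beta F$ between different cells are at most $C\ell^2(e^\ell/\ell)^{-\kappa}\le\ell^{-4}$. Lemma A.1 and translation invariance therefore give

$$
\mathbb E\max_Uhe^{\beta F}=(1+o(1))\,\mathbb E\max_{k\le m}h(g_k)e^{\beta\xi_k},\tag{11}
$$

where the $\xi_k$ are independent copies of $\xi=\max_{U_0}F$.

### Step 3: The Tail of One Cell

Let $H(u)=\mathbb P(\xi>u)$ and $\psi(u)=\Phi^{-1}(1-H(u))$, where $\Phi$ is the standard normal distribution function. The variable $\xi$ is a convex $1$-Lipschitz function of $\Xi$. Its median $u_0$ is $O(\sqrt\ell)$, by (5) and Gaussian concentration. We use three facts.

- The function $\psi$ is concave, by Ehrhard's inequality for convex sets [17].
- For $u\ge u_0$ we have $\psi(u)\ge u-u_0$, by Gaussian isoperimetry [18].
- We have $\psi(u)\le u$, since $\xi$ dominates the value of $F$ at the identity.

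Together they give $1\le\psi'(u)\le u/(u-u_0)$ for almost every $u>u_0$. By the Mills ratio asymptotics, uniformly for $u\ge\ell/2$,

$$
-\log H(u)=(1+o(1))\frac{u^2}2,\qquad -(\log H)'(u)=(1+o(1))\,u\quad\text{a.e.}\tag{12}
$$

Define $b$ by $H(b)=1/m$, so that $b=(1+o(1))\ell$. Put

$$
\vartheta(y)=mH(b+\beta^{-1}\log y),\qquad y>0 .
$$

If $\tau>0$, then (12) gives $\vartheta(y)\to y^{-1/\tau}$ locally uniformly. If $\tau=0$, then (12) and monotonicity give $\vartheta(y)\to\infty$ for $y<1$ and $\vartheta(y)\to0$ for $y>1$. If $\tau<1$, there is also a fixed $r>1$ such that eventually $\vartheta(y)\le y^{-r}$ for all $y\ge1$.

### Step 4: The Two Regimes

Let $Y=e^{-\beta b}\max_kh(g_k)e^{\beta\xi_k}$. Then

$$
\mathbb P(Y\le y)=\prod_{k\le m}\Bigl(1-\frac{\vartheta(y/h(g_k))}m\Bigr).
$$

*The case $\tau<1$.* For $\tau>0$ the product tends to $\exp(-y^{-1/\tau}\int h^{1/\tau}d\eta)$. For $\tau=0$ it tends to $0$ when $y<\max h$ and to $1$ when $y>\max h$. The bound $\vartheta(y)\le y^{-r}$ gives uniform integrability. Hence

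$$
\mathbb EY\to\Gamma(1-\tau)\,\|h\|_{1/\tau}.
$$

Put $\gamma=\Gamma(1-\tau)e^{\beta b}=R^{2\tau+o(1)}$.

*The case $\tau\ge1$.* Let $J=\int_1^\infty\vartheta(y)\,dy$. It is finite, and it tends to infinity by Fatou's lemma. Put $\chi(y)=m^{-1}\sum_k\vartheta(y/h(g_k))$. Then

$$
\chi(y)-\tfrac12\chi(y)^2\le\mathbb P(Y>y)\le\chi(y).
$$

For fixed $y_0\ge\max h$,

$$
\int_{y_0}^\infty\chi=\frac1m\sum_kh(g_k)\int_{y_0/h(g_k)}^\infty\vartheta=(\|h\|_1+o(1))\,J .
$$

Also $\chi\le Cy_0^{-1/\tau}$ on $[y_0,\infty)$ for large $\Lambda$. Letting $\Lambda\to\infty$ and then $y_0\to\infty$ gives $\mathbb EY/J\to\|h\|_1$. In this case put

$$
\gamma=e^{\beta b}J=m\int_b^\infty\beta e^{\beta u}H(u)\,du=R^{1+\tau^2+o(1)},
$$

where the last equality follows from (12).

In both cases, (11) becomes

$$
\mathbb E\max_Uhe^{\beta F}=\bigl(\|h\|_{1/\min(\tau,1)}+o(1)\bigr)\gamma .\tag{13}
$$

The expectation and the norm are both monotone and homogeneous in $h$. A finite net of $\mathcal H$ therefore shows that (13) holds uniformly on $\mathcal H$.

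### Step 5: Removing the Gaps

A given point lies in a Haar-random translate $aU$ with probability $\eta(U)$. Applying this to a maximizer, every continuous $\phi\ge0$ satisfies

$$
\eta(U)\max_G\phi\le\int\max_{aU}\phi\ d\eta(a)\le\max_G\phi .
$$

Take $\phi=he^{\beta F}$ and then expectations. The law of $F$ is translation invariant, and the translates of $\mathcal H$ form a compact set. So (13) holds with $G$ in place of $U$. The choice $h=1$ gives $\gamma_\infty/\gamma\to1$, which completes the proof. ∎

## Appendix B. Proof of Lemma 4.3

**Parts 1 and 2.** Given a good $\zeta_1$, the field $X=X_{12}$ is Gaussian with covariance

$$
\frac{\beta^2}D\langle\zeta_1,gg'^{-1}\zeta_1\rangle=\frac{\beta^2}D\operatorname{tr}(g^{-1}g')+O(\ell^2D^{-1/4}).
$$

For a good pair, the cross-covariance of $X_{12}$ and $X_{32}$ is $O(\ell^2D^{-1/4})$. By Lemma A.1 with $U=G$, we may replace these fields by independent copies of $\beta F$. The claims then follow from Lemma 4.2 when $s=\infty$, and from Fubini's theorem when $s=1$.

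**Part 3.** Let $\phi$ be an $L$-Lipschitz function of a standard Gaussian vector. Herbst's argument [18, Section 5.1] shows that $k^{-1}\log\mathbb Ee^{k\phi}-kL^2/2$ is nonincreasing in $k>0$. Hence

$$
\mathbb Ee^{k\phi}\le(\mathbb Ee^\phi)^ke^{k(k-1)L^2/2}\qquad(k\ge1).
$$

Apply this to $\phi=\log A_{12}(h)$, with $L=\beta\|\zeta_1\|/\sqrt D=(1+o(1))\beta$.

**Part 4.** We may take $h=1$ and $k\le2$.

For $s=\infty$, apply Lemmas A.1 and 4.2 with $k\beta$ in place of $\beta$. This gives

$$
\mathbb E_2A_{12}(1)^k=R^{(k\tau-1)_+^2-k(\tau-1)_+^2+o(1)} .
$$

The limiting exponent is $0$ if $k\tau\le1$, and it is $(k-1)(k\tau^2-1)$ if $\tau\ge1$. This proves the claim for $k$ near $1$.

For $s=1$, put $I=\int e^Xd\eta$. For each $g$, write $I=I_g'+I_g''$, where $I_g'$ is the integral over the ball $B_g$ of radius $e^\ell/\Lambda$ about $g$. Then

$$
I^k\le\int e^{X(g)}\bigl((I_g')^{k-1}+(I_g'')^{k-1}\bigr)d\eta(g).
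$$

By (5) and Gaussian concentration,

$$
\mathbb E_2\,e^{X(g)}(I_g')^{k-1}\le\eta(B_g)^{k-1}\,\mathbb E_2e^{k\max_{B_g}X}\le R^{-(k-1)+k^2\tau^2+o(1)} .
$$

Outside $B_g$, the covariance with $X(g)$ is $o(1)$ by (A2). Jensen's inequality under the law tilted by $e^{X(g)}$ therefore gives

$$
\mathbb E_2\,e^{X(g)}(I_g'')^{k-1}\le R^{k\tau^2+o(1)} .
$$

Dividing by $\gamma_1^k=e^{k\beta^2/2}=R^{k\tau^2+o(1)}$ proves the claim. ∎

## Appendix C. Proof of Lemma 4.4

### Step 1: Symmetric Kernels

We use a standard expansion (compare [12, 19]) in the following form. Let $k_\varepsilon$ be a positive symmetric kernel on a closed Riemannian manifold of dimension $r$. Suppose that it is exponentially small in $1/\varepsilon$ away from the diagonal, and that near the diagonal

$$
k_\varepsilon=e^{-\Psi/\varepsilon}\bigl(a_0+\varepsilon a_1+O(\varepsilon^2)\bigr),\qquad \Psi=\operatorname{dist}^2+O(\operatorname{dist}^3).\tag{14}
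$$

Here $\Psi$, $a_0>0$ and $a_1$ are smooth and symmetric. Call $a(x)=a_0(x,x)$ the *amplitude*. Then, uniformly in $x$ and for some smooth function $a'$,

$$
\int k_\varepsilon(x,y)\,dV(y)=(\pi\varepsilon)^{r/2}\bigl(a+\varepsilon a'+O(\varepsilon^2)\bigr)(x),\tag{15}
$$

$$
\frac4\varepsilon\,\frac{\int k_\varepsilon(x,y)(f(x)-f(y))\,dV(y)}{\int k_\varepsilon(x,y)\,dV(y)}=\Delta f(x)-\langle\nabla\log a,\nabla f\rangle(x)+O(\varepsilon).\tag{16}
$$

To verify this, note that the cubic term of $\Psi-\operatorname{dist}^2$ changes sign when the two points are exchanged. By symmetry it vanishes. Symmetry also gives $\nabla_ya_0(x,y)|_{y=x}=\frac12\nabla a(x)$.

Now put $y=\exp_x(\sqrt\varepsilon\,u)$ and expand against $e^{-|u|^2}du$. The coefficient of $\varepsilon^{j/2}$ is a polynomial in $u$ with the parity of $j$, so the half-integer powers integrate to zero. This gives (15). After division by $(\pi\varepsilon)^{r/2}$, the integral in the numerator of (16) equals $\frac\varepsilon4(a\Delta f-\langle\nabla a,\nabla f\rangle)+O(\varepsilon^2)$. This gives (16).

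### Step 2: The Power Mean Kernel

Put $\Psi_0(x,y)=\min_g\|x-gy\|^2$. It is smooth near the diagonal of $\mathcal N\times\mathcal N$, where it equals $d_{\mathcal N}^2+O(d_{\mathcal N}^4)$ [1, Appendix C].

Because the action is free, $g\mapsto\|x-gx\|^2$ has a unique and nondegenerate minimum. By compactness and the implicit function theorem, the same holds for $g\mapsto\|x-gy\|^2$ when the two orbits are close, with a smoothly varying minimizer. For $t>0$, Laplace's method gives

$$
\int K(x,gy)^{1/t}d\eta(g)=(\pi t\varepsilon)^{p/2}e^{-\Psi_0/(t\varepsilon)}\bigl(b_0+\varepsilon b_1+O(\varepsilon^2)\bigr).
$$

The coefficients are smooth, and they inherit symmetry and invariance from the left side. At $y=x$, the left side is $\delta(x)^{-1}$ times a Gaussian integral over the orbit. Hence $b_0(x,x)=1/\delta(x)$.

Up to a constant depending on $\varepsilon$, the kernel $K_t$ thus has the form (14) on $\mathcal N$, with amplitude $\delta^{-t}$. This also holds for $t=0$. Since $\mu$ projects to a multiple of $\delta\,dV_{\mathcal N}$, formula (15) shows that $\mathsf d$ is a constant times $\delta^{1-t}+\varepsilon\,\mathsf d_1+O(\varepsilon^2)$, with $\mathsf d_1$ smooth.

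The operator $\mathcal P_{t,\alpha}$ averages against $dV_{\mathcal N}$ with the symmetric kernel

$$
\delta(x)\delta(y)\,K_t(x,y)\,(\mathsf d(x)\mathsf d(y))^{-\alpha}.\tag{17}
$$

Its amplitude is $\delta^{2-t-2\alpha(1-t)}=\delta^c$. So (16) proves part 1.

### Step 3: The Kernel on the Total Space

Up to a constant, $K^{1/t}K_t^{1-1/t}$ has amplitude $\delta^{1-t}$ near the diagonal of $\mathcal M\times\mathcal M$. Its phase is

$$
\Psi=t^{-1}\|x-y\|^2-(t^{-1}-1)\Psi_0 ,
$$

whose quadratic part is $\mathsf g_H+t^{-1}\mathsf g_V$. The volume measure of this metric is a constant multiple of $\mu$.

Restricting the integral over $G$ to an $\varepsilon$-ball about a minimizer gives $K_t\ge\varepsilon^pK_0/C$ everywhere. Since also $\Psi\ge\|x-y\|^2$, the kernel is exponentially small away from the diagonal.

Formula (16) now proves part 3. The gradient of $\delta$ is horizontal, so the drift term is the same in the original and the stretched metric.

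### Step 4: Eigenvalues and Eigenfunctions

The operator $\mathcal L_\varepsilon=\frac4\varepsilon(I-\mathcal P_{t,\alpha})$ is self-adjoint in $L^2(\varpi^\varepsilon)$. By (15), the density of $\varpi^\varepsilon$ on $\mathcal N$ tends uniformly to a multiple of $\delta^c$. Part 1 and the min–max principle give $\limsup\lambda_k^\varepsilon\le\lambda_k$ for the min–max values $\lambda_k^\varepsilon$ of $\mathcal L_\varepsilon$. For small $\varepsilon$ these are eigenvalues, since $\mathcal P_{t,\alpha}$ is compact.

From the form (14) of the kernel (17),

$$
\mathcal E_\varepsilon(f):=\langle\mathcal L_\varepsilon f,f\rangle\ge\frac1{C\varepsilon^{1+q/2}}\iint_{d_{\mathcal N}(x,y)\le\sqrt\varepsilon}(f(x)-f(y))^2\,dV(x)\,dV(y).
$$

Let $f_\varepsilon(x)$ be the normalized average of $f$ against a smooth bump function of $d_{\mathcal N}(x,\cdot)^2/\varepsilon$, supported in the ball of radius $\sqrt\varepsilon$. Cauchy–Schwarz gives

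$$
\|f-f_\varepsilon\|_{L^2}^2\le C\varepsilon\,\mathcal E_\varepsilon(f),\qquad \|\nabla f_\varepsilon\|_{L^2}^2\le C\,\mathcal E_\varepsilon(f).
$$

By Rellich's theorem, every sequence $\varepsilon\to0$ has a subsequence along which the first $k$ eigenvalues converge and any chosen orthonormal eigenfunctions converge in $L^2$. Testing against smooth functions, with self-adjointness and part 1, shows that the limits are orthonormal eigenfunctions of $\mathcal D_c$ with the limiting eigenvalues. Hence $\lim\lambda_k^\varepsilon\ge\lambda_k$ along the subsequence, and part 2 follows. ∎

## Appendix D. Table of Notation

| Notation | Meaning |
|---|---|
| $\mathcal M$, $\mathcal N$, $\delta$ | Data manifold, quotient, orbit volume |
| $p$, $q$ | Dimensions of $G$ and $\mathcal N$ |
| $\mu$, $\eta$ | Uniform probability measures on $\mathcal M$ and $G$ |
| $D$, $\Lambda$ | Ambient dimension and largest frequency |
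| $\tau$, $\nu$ | Noise level and sample-size exponent, Eq. (1) |
| $s$ | $\infty$ for the minimum kernel, $1$ for the integral kernel |
| $t$ | $\min(\tau,1)$ for the minimum kernel, $1$ for the integral kernel |
| $K_t$, $\mathcal D_c$ | Power mean kernel and limiting operator |
| $R$, $\ell$, $\beta$ | $\Lambda^p$, $\sqrt{2\log R}$, $2\sigma^2\sqrt D/\varepsilon$ |
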